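\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\FF}{\mathbb F}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\PR}{\mathsf{p}}
\newcommand{\TR}{\mathsf{t}}
\newcommand{\THR}{\mathsf{THR}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\hdis}{\widehat{\mathsf{dis}}}
\newcommand{\crit}{\mathsf{crit}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\npub}{n_{\sf pub}}
\newcommand{\nprv}{n_{\sf priv}}
\newcommand{\eps}{\epsilon}

\title{How Much Public Data Does Private Learning Need?\\
Beyond VC Dimension and Beyond Thresholds}
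\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-private learner receives private and public examples and must protect only the former. Alon, Bassily and Moran showed that about $d/\alpha$ public examples suffice to learn a class of VC dimension $d$ with excess error $\alpha$, and that $\Omega(1/\alpha)$ are needed if the class contains arbitrarily long thresholds. We study the gap between these bounds for an arbitrary class.

We first show that $O(p/\alpha)$ unlabeled public examples suffice, where $p$ is the largest number of unbounded threshold, point or co-point classes whose direct product the class contains. This number is at most the exponent of the growth function, and it can be $1$ while $d$ is arbitrarily large. The learner is proper and agnostic.

A product of $t$ threshold classes forces $\Omega(t/\alpha)$ public examples. Without public data, thresholds are the only obstacle to private learning, so one might expect $t/\alpha$ to be the true answer. We show that this fails by the largest possible margin: there are classes of VC dimension $O(d)$ that contain no product of three long threshold classes and still require $\Omega(d/\alpha)$ public examples. Every order of magnitude between $t/\alpha$ and $p/\alpha$ occurs.
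\end{abstract}

\section{Introduction}

In \emph{semi-private learning}~\cite{BNS13}, the training data consist of a private sample and a public sample from the same distribution, and differential privacy (DP) is required for the private sample alone. Public data is the scarce resource in this model. The basic question is how much of it a given hypothesis class $\cH$ needs.

Alon, Bassily and Moran~\cite{ABM19} proved that $\tilde O(\VC(\cH)/\alpha)$ public examples are enough for excess error $\alpha$. They also proved that $\Omega(1/\alpha)$ are necessary when the Littlestone dimension of $\cH$ is infinite, or equivalently when $\cH$ contains arbitrarily long thresholds. All other classes need no public data~\cite{ABLMM22}. This settles the dependence on $\alpha$, but leaves a factor of $\VC(\cH)$ undetermined.

There are two natural ways to try to close this gap. The first is to improve the algorithm. The learner of~\cite{BNS13,ABM19} builds a cover of $\cH$ from the public sample alone, and so pays for the whole VC dimension in public examples. Can the private sample do most of that work?

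The second is to count the obstacles. The equivalence between private and online learning~\cite{ABLMM22} says that a class needs public data exactly when it contains long thresholds. Each independent copy of the thresholds costs $\Omega(1/\alpha)$ public examples. Is the public sample complexity simply the number of independent copies divided by $\alpha$?

We answer the first question positively and the second negatively.

\subsection*{Main Results}

Let the \emph{threshold rank} $\TR(\cH)$ be the largest number of arbitrarily long threshold classes whose direct product is contained in $\cH$. Define the \emph{product rank} $\PR(\cH)$ in the same way, but allow point functions and their complements as factors too (Definition~\ref{def:rank}). If $\cH$ induces $O(n^\rho)$ labelings on every $n$ points, with any hidden constant, then $\PR(\cH)\le\rho$. In particular
\[
\TR(\cH)\le\PR(\cH)\le\VC(\cH).
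\]

\begin{enumerate}
\item \textbf{Upper bound} (Theorem~\ref{thm:upper}). Every VC class has a proper agnostic semi-private learner that fails with probability at most $\beta$ and uses
\[
O\!\left(\frac{\PR(\cH)+\log(1/\beta)}{\alpha}\right)
\]
unlabeled public examples. Thus the VC dimension can be replaced by the exponent of the growth function, known as the VC density. For example, the classifiers $x\mapsto\mathbf 1[\sin(\theta x)>0]$, with $\theta\in[0,1]$ and $x\in[0,2^d]$, have VC dimension $\Theta(d)$ and linear growth. They need only $O(1/\alpha)$ public examples.

\item \textbf{Lower bound} (Theorem~\ref{thm:lower}). For every $K$ there is a class with $\VC(\cH)\le4K+2$ and $\TR(\cH)\le2$ for which every semi-private learner satisfies
\[
\npub+\delta\,\nprv\ \ge\ \frac{K}{9\alpha}.
\]
This holds for improper learners, labeled public data, realizable distributions and every finite $\eps$. So thresholds decide \emph{whether} public data is needed, but no function of their number bounds \emph{how much} is needed.

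\item \textbf{The full range} (Corollary~\ref{cor:range}). For every class the public sample complexity lies between $\Omega(\TR(\cH)/\alpha)$ and $O(\PR(\cH)/\alpha)$. These are the best bounds in terms of the two ranks: up to constant factors, every intermediate value occurs. The bounds match whenever $\PR(\cH)=O(\TR(\cH))$. This includes every class that contains no large point or co-point class, such as those of finite star number~\cite{HY15}.
\end{enumerate}

The results have two limitations. The upper bound uses approximate DP, and its private sample size is finite but very large, because the proof uses Ramsey's theorem. Also, we do not give one parameter that determines the public sample complexity of every class. The third result shows that such a parameter cannot be a function of the two ranks.

\subsubsection*{Techniques}

\paragraph{Upper bound:} Fix any well-ordering of $\cH$. Call $h$ a \emph{local minimum} if it is the first among the nearby hypotheses that label the public sample as $h$ does. A large private sample yields a bounded list containing all local minima, so they can be released privately. The difficulty is to show that an accurate local minimum exists. If none does, we can descend in the ordering by small steps and cross public points one after another. We show that the descent can stay at the boundary of all the points it has crossed. A tiny ball of hypotheses then shatters $2\PR(\cH)+1$ random points, which is very unlikely.

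\paragraph{Lower bound:} We construct populations of $M$ records in which any approximate description of the population betrays $K$ of its records at once. Making fewer than $K$ records public is then of no use. The descriptions are ordered along a single linear scale, which keeps the threshold rank bounded. The construction is carried out on a tree and transferred to a finite group with no short coset cycles.

\subsubsection*{Related Work}

The model and the cover-based learner are due to Beimel, Nissim and Stemmer~\cite{BNS13}. Hopkins et al.~\cite{HKLM22} removed the logarithmic factor from the public sample bound of~\cite{ABM19}. We know of no earlier general upper bound with a parameter smaller than the VC dimension, apart from the case of Littlestone classes. Bassily et al.~\cite{BCMNUW20} study query release with public data. For learning without public data, recent work gives a nearly linear bound in the Littlestone dimension~\cite{MY26}, lower bounds for products~\cite{DS26}, and characterizations of the sample complexity~\cite{DS27,YDL27}.

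Our lower bound builds on Stemmer and Tsfadia's refutation of the log-star conjecture~\cite{ST26}. We adapt their tags, lines and decoder, which turn an improper predictor into a solution of a search problem, and their way of erasing one record at a time. Their search problem is solved by a single public example. The new ingredients here are a set system that resists many public examples (Lemma~\ref{lem:system}) and a polynomial version of their encoding that tolerates small intersections. The groups we use are due to Otto~\cite{Otto12}. Related complexes were brought to learning theory by Brukhim et al.~\cite{BCDMY22}.

In the upper bound, the passage from a frequently listed hypothesis to a private learner follows~\cite{ABLMM22}. Sets shattered by arbitrarily small balls appear in Hanneke's work on active learning~\cite{Hanneke12}. The two ranks are single-class analogues of dp-rank and op-dimension in model theory; see~\cite{GH15}.

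\section{Preliminaries}

\subsection*{Notation}

Let $\cH\subseteq\{0,1\}^\cX$. We write $\cD$ for a distribution on $\cX\times\{0,1\}$ and $\cD_\cX$ for its marginal. To avoid questions of measurability, all distributions have countable support. No bound depends on the support. The set of points where $h$ and $h'$ disagree is $h\Delta h'$. Its probability is $\dis(h,h')$, which we call their \emph{distance}, and its frequency in a sample $S$ is $\hdis(h,h';S)$.

\subsection*{Definitions}

An algorithm $\cA$ is $(\eps,\delta)$-DP~\cite{DMNS06} if $\Pr[\cA(S)\in O]\le e^\eps\Pr[\cA(S')\in O]+\delta$ for all events $O$ and all inputs $S,S'$ that differ in one record.

\begin{defn}[Semi-private learner \cite{BNS13,ABM19}]
An $(\alpha,\beta,\eps,\delta)$-semi-private learner for $\cH$ takes $\nprv$ private and $\npub$ public examples, and satisfies two conditions.
\begin{enumerate}
\item For every fixed public sample, it is $(\eps,\delta)$-DP in the private sample.
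\item If all examples are drawn independently from some $\cD$, then with probability at least $1-\beta$ the error of its output exceeds the infimum over $\cH$ by at most $\alpha$.
\end{enumerate}
\end{defn}

\begin{defn}[Threshold rank and product rank]\label{def:rank}
There are three \emph{basic classes} of length $L$: the thresholds $\THR_L=\{1^k0^{L-k}:0\le k\le L\}$, the points $\{0^{k-1}10^{L-k}:k\in[L]\}$, and the co-points $\{1^{k-1}01^{L-k}:k\in[L]\}$. We say that $\cH$ \emph{contains} $C_1\times\dots\times C_j$ if there is a $j\times L$ array of points of $\cX$ such that, for all $c_1\in C_1,\dots,c_j\in C_j$, some $h\in\cH$ labels row $i$ by $c_i$ for every $i$.

The rank $\PR(\cH)$ is the largest $j$ such that, for every $L$, the class $\cH$ contains a product of $j$ basic classes of length $L$. The rank $\TR(\cH)$ is defined in the same way with thresholds only.
\end{defn}

A product of $j$ basic classes gives at least $L^j$ labelings of $jL$ points. This proves the bounds on $\PR(\cH)$ stated in the introduction.

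\begin{thm}[\cite{ABLMM22}]\label{thm:almm}
There is a constant $c_0\in(0,1/100]$ with the following property. For every $n$ there is an $L$ such that no $(0.1,c_0/n^3)$-DP algorithm learns $\THR_L$ from $n$ realizable examples with error and failure probability at most $1/16$.
\end{thm}

The \emph{public sample complexity} of $\cH$ at accuracy $\alpha$ is the least $\npub$ for which, for some finite $\nprv$, there is an $(\alpha,\frac1{18},0.1,c_0/\nprv^3)$-semi-private learner.

We use Sauer's lemma and uniform convergence~\cite{SB14}. They imply that a VC class has a finite \emph{packing bound} $N(\theta)$: under any distribution, at most $N(\theta)$ hypotheses have pairwise distances greater than $\theta$. We also use the following standard tools.

\begin{lem}[Private selection]\label{lem:tools}
Let $\eps\le1$.
\begin{enumerate}
\item \emph{(Stable histogram \cite{BNS16}.)} There is an $(\eps,\delta)$-DP algorithm that takes a sequence of votes and outputs a subset of the items voted for. Any given item with at least $O(\log(1/\beta\delta)/\eps)$ votes is included with probability at least $1-\beta$.
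\item \emph{(Exponential mechanism \cite{KLNRS11}.)} Any class of $k$ hypotheses has a proper agnostic $(\eps,0)$-DP learner that uses $O(\log(k/\beta)/(\alpha^2\eps))$ examples.
\end{enumerate}
\end{lem}

A \emph{transversal} of an array is a tuple consisting of one entry from each row.

\begin{lem}[Arrays]\label{lem:arrays}
\leavevmode
\begin{enumerate}
\item If a subset of $\cX^j$ has probability at least $\eta$, then it contains all transversals of an i.i.d.\ $j\times n$ array with probability at least $\eta^{n^j}$.
\item \emph{(Product Ramsey theorem \cite{GRS90}.)} For all $j,w,l,k$ there is an $n$ with the following property. Color with $k$ colors the ways of choosing $w$ positions in each row of a $j\times n$ array. Then one can keep $l$ positions in each row so that all choices among the kept positions have the same color.
\end{enumerate}
\end{lem}

The first item is the usual box argument. By Jensen's inequality, replacing one coordinate by $n$ independent copies turns a probability $u$ into a probability of at least $u^n$. Apply this once for each row.

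\section{Upper Bound}

\begin{thm}[Upper bound]\label{thm:upper}
Let $\cH$ have finite VC dimension, let $\alpha,\beta,\delta\in(0,1/2]$, and let $\eps\in(0,1]$. Then $\cH$ has a proper $(\alpha,\beta,\eps,\delta)$-semi-private learner whose public sample is unlabeled, with
\[
\npub=O\!\left(\frac{\PR(\cH)+\log(1/\beta)}{\alpha}\right),
\qquad
\nprv\le C(\cH,\alpha,\beta)\,\frac{\log(1/\delta)}{\eps}.
\]
The constant in the first bound is absolute.
\end{thm}

Throughout this section, fix a well-ordering $\prec$ of $\cH$ and put $J=2\PR(\cH)+1$. For a tuple $B$ of points, call $h$ a \emph{$(B,\gamma)$-local minimum} if no $h'\prec h$ agrees with $h$ on $B$ and has $\dis(h,h')\le\gamma$.

\paragraph{Proof overview.} Algorithm~\ref{alg:main} privately collects the local minima for the public sample $T$ and selects a good one. Its analysis has three steps. Lemma~\ref{lem:flip} shows that two very close hypotheses rarely disagree on $J$ random points. Lemma~\ref{lem:extend} shows that, in the absence of local minima, a tuple shattered by a small ball can be extended by one more point. Lemma~\ref{lem:min} repeats this extension inside $T$ and concludes that an accurate local minimum exists.

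\begin{algorithm}[h]
\caption{Learning from local minima}\label{alg:main}
\textbf{Input:} an unlabeled public sample $T$, disjoint private blocks $S_1,\dots,S_k,S'$, and a radius $\gamma$.
\begin{enumerate}
\item For each $i\in[k]$, let $\cL_i$ be the set of $h\in\cH$ such that no $h'\prec h$ agrees with $h$ on $T$ and has $\hdis(h,h';S_i)\le\gamma/2$.
\item Block $i$ votes for a uniformly random member of $\cL_i$.
\item Apply the stable histogram to the votes. Add the first element of $\cH$ to its output and call the result $\cL$.
\item Select a hypothesis from $\cL$ by the exponential mechanism on $S'$.
\end{enumerate}
\end{algorithm}

Call a tuple \emph{$\gamma$-flipped} if two hypotheses at distance at most $\gamma$ disagree on all of its entries. Let $\varphi_j(\gamma)$ be the supremum, over all $\cD_\cX$, of the probability that an i.i.d.\ $j$-tuple is $\gamma$-flipped.

\begin{lem}[Close hypotheses flip few random points]\label{lem:flip}
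$\varphi_J(\gamma)\to0$ as $\gamma\to0$.
\end{lem}

\begin{proof}
Let $d=\VC(\cH)$. We first prove the statement with $j_0=2d+1$ in place of $J$. Draw $j_0$ points and then $k=\lfloor1/\gamma\rfloor$ more. If the first $j_0$ are flipped, fix a pair of hypotheses that flips them. By Markov's inequality, with probability at least $1/2$ this pair disagrees on at most two of the further points. In that case the first $j_0$ positions lie in a disagreement set that has size at most $j_0+2$ on the whole sample. By Sauer's lemma there are $O_d(k^{2d})$ disagreement sets on the sample. By exchangeability the event therefore has probability $O_d(k^{2d-j_0})$. Hence $\varphi_{j_0}(\gamma)=O_d(\gamma)$.

Now suppose that $\varphi_J(\gamma)>\eta>0$ for all $\gamma$. Fix any $L$ and a large $n$, and choose $\gamma$ with $(Jn)^{j_0}\varphi_{j_0}(\gamma)<\eta^{n^J}$. By Lemma~\ref{lem:arrays}(1), for some distribution there is a $J\times n$ array in which every transversal is $\gamma$-flipped, but no $j_0$ positions are. Color each choice of $2L+1$ positions per row by the set of labelings that $\cH$ induces on it. If $n$ is large enough, we can pass to a monochromatic array with rows of length $2(2L+j_0)+1$.

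Let $h,h'$ be a pair at distance at most $\gamma$ that flips the transversal of middle entries. They disagree on fewer than $j_0$ positions. So in row $i$ there are $L$ positions left of the middle where both have some label $a_i$, and $L$ positions right of the middle where both have some label $b_i$. As $h$ and $h'$ differ at the middle, at least one of them shows a non-constant pattern $a_i^Le_ib_i^L$ on these positions. Since $J=2\PR(\cH)+1$, one of the two does so on $\PR(\cH)+1$ rows.

Because the array is monochromatic, the same patterns are realized on any windows of $2L+1$ consecutive positions, chosen independently in these rows. Let the centers of the windows range over positions $L+1,\dots,2L$. On those positions we obtain every combination of the patterns $a_i^{k-1}e_ib_i^{L-k}$ with $k\in[L]$. Delete the two end positions and reverse rows where necessary. This gives a product of $\PR(\cH)+1$ basic classes of length $L-2$. As $L$ was arbitrary, this contradicts the definition of $\PR(\cH)$.
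\end{proof}

Given $\cD_\cX$, $h^*\in\cH$ and $\alpha$, call $B$ \emph{$\gamma$-free} if there is no $(B,\gamma)$-local minimum within distance $\alpha$ of $h^*$. Say that $B$ is \emph{$\gamma$-shattered at $h$} if the hypotheses within distance $\gamma$ of $h$ realize all labelings of $B$. The empty tuple is shattered at every $h$.

\begin{lem}[Extension]\label{lem:extend}
For all $0\le j<J$ and $\theta,\eta\in(0,1)$ there is a $\gamma>0$ such that the following holds for all $\cD_\cX,h^*,\alpha$, and for all $B\in\cX^j$ outside a set of probability at most $\eta$.

If $B$ is $\gamma$-free and $\gamma$-shattered at $h$, then there are hypotheses $g_0=h,g_1,\dots,g_l$ and a set $Z\subseteq\cX$ of probability at most $\eta$ such that
\begin{enumerate}
\item $\dis(g_l,h^*)>\alpha$, and
\item for every $i\in[l]$ and $x\in(g_{i-1}\Delta g_i)\setminus Z$, the tuple $(B,x)$ is $\theta$-shattered at $g_{i-1}$.
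\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi=\min\{\theta/2,\ \eta/(2^{j+1}N(\theta/2))\}$. Take $n$ from Lemma~\ref{lem:arrays}(2) for $j$ rows, $w=2$, rows of final length $2J+1$, and $2^{4^jN(\xi/2)}$ colors. By Lemma~\ref{lem:flip} we can choose $\gamma\le\xi$ with $(jn)^J\varphi_J(\gamma)<\eta^{n^j}$.

Call a tuple \emph{bad} if the implication fails for it and some $h$. Note that bad tuples are $\gamma$-free. Suppose the bad tuples have probability greater than $\eta$. Then there is a $j\times n$ array whose transversals are all bad and in which
\begin{equation}\label{eq:jump}
\text{hypotheses at distance at most $\gamma$ disagree on fewer than $J$ positions.}
\end{equation}
Fix a $\xi/2$-cover $U\subseteq\cH$ of size at most $N(\xi/2)$. Color each choice of two positions per row by recording, for each $u\in U$, the labelings of these $2j$ positions that are realized within distance $\xi/2$ of $u$. Pass to a monochromatic array with rows of length $2J+1$. Let $B$ be its middle transversal, and let $h$ witness that $B$ is bad.

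Call a hypothesis \emph{mixed} if it is non-constant on every row. When $j=0$, every hypothesis is mixed. We make three observations.

\emph{(i) $B$ is $\xi$-shattered at every mixed $f$.} Choose $u\in U$ within distance $\xi/2$ of $f$, and in each row choose two positions that $f$ labels differently. The same labeling is realized within distance $\xi/2$ of $u$ on every other choice of pairs. In each row we may use the middle entry as either the first or the second member of the pair. This gives every labeling of $B$.

\emph{(ii) Some mixed $f_0$ lies within distance $\gamma$ of $h$.} Since $B$ is $\gamma$-shattered at $h$, we can choose $f_0$ so that it gives each middle entry the label opposite to the majority label of $h$ on that row. That majority occupies at least $J+1$ positions, so by~\eqref{eq:jump} $f_0$ keeps the majority label somewhere on the row.

\emph{(iii) If $f$ is mixed and $\dis(f,h^*)\le\alpha$, then some mixed $f'\prec f$ lies within distance $\gamma$ of $f$.} In each row choose a position that carries the minority label of $f$. This transversal is $\gamma$-free, so some $f'\prec f$ within distance $\gamma$ of $f$ agrees with $f$ on it. By~\eqref{eq:jump}, $f'$ also keeps a majority label on each row.

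Apply (iii) repeatedly, starting from $f_0$. As $\prec$ is a well-ordering, we reach a hypothesis at distance greater than $\alpha$ from $h^*$. Together with $h$, this gives a sequence with steps of length at most $\gamma$, and $B$ is $\xi$-shattered at each of its members.

Among the subsequences with the same endpoints and steps of length at most $\theta/2$, let $g_0,\dots,g_l$ be a shortest one. Its members of even index have pairwise distances greater than $\theta/2$, so $l+1\le2N(\theta/2)$. For each $g_i$ choose $2^j$ \emph{witnesses} within distance $\xi$ of it that shatter $B$. Let $Z$ be the set of points where some $g_i$ disagrees with one of its witnesses. Its probability is at most $2N(\theta/2)\,2^j\xi\le\eta$.

If $x\in(g_{i-1}\Delta g_i)\setminus Z$, then the witnesses of $g_{i-1}$ and of $g_i$ together shatter $(B,x)$. All of them lie within distance $\theta$ of $g_{i-1}$. So the conclusion holds for $B$ and $h$, a contradiction.
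\end{proof}

\begin{lem}[An accurate local minimum exists]\label{lem:min}
Let $m\ge(2J+8\ln(2/\beta))/\alpha$. There is a $\gamma>0$ such that, for all $\cD_\cX$ and $h^*\in\cH$, a sample $T\sim\cD_\cX^m$ is $\gamma$-free with probability at most $\beta$.
\end{lem}

\begin{proof}
Put $\eta=\beta/(8Jm^J)$, and choose $\theta_J\in(0,1)$ with $m^J\varphi_J(2\theta_J)\le\beta/4$. For $j=J-1,\dots,0$, let $\theta_j$ be the radius that Lemma~\ref{lem:extend} provides for $j$, $\theta_{j+1}$ and $\eta$. Let $\gamma=\min_j\theta_j$. If $T$ is $\gamma$-free, then every subtuple of $T$ is $\theta_j$-free for every $j$.

Give each sample point an independent uniform mark in $[0,1]$. We explore $\cX\times[0,1]$ continuously, revealing sample points as we meet them, until the explored mass is $\alpha$. After finding $j$ points, which form a tuple $B_j$, we hold a hypothesis $h_j$ with two properties:
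\[
B_j\text{ is $\theta_j$-shattered at }h_j,
\qquad
h_j\Delta h^*\text{ has been fully explored.}
\]
We start with $h_0=h^*$.

At stage $j$, apply Lemma~\ref{lem:extend} to $B_j$ and $h_j$, making its choices by a fixed rule. Explore $g_0\Delta g_1,\ g_1\Delta g_2,\dots$ in turn, each in order of increasing mark, and skip what is already explored. These sets and $h_j\Delta h^*$ cover $g_l\Delta h^*$, which has mass greater than $\alpha$. So either the explored mass reaches $\alpha$, or we meet a new sample point $x$ in some $g_{i-1}\Delta g_i$. In the latter case put $B_{j+1}=(B_j,x)$ and $h_{j+1}=g_{i-1}$. Both properties persist unless $x\in Z$.

We abandon this rule if $B_j$ is not $\theta_j$-free, if $B_j$ lies in the exceptional set of Lemma~\ref{lem:extend}, if $x\in Z$, or if $j$ reaches $J$. We then explore in any fixed order until the mass is $\alpha$.

At every moment, the unrevealed points are independent and distributed according to the measure on the unexplored set. So the masses at which points are found are the order statistics of $m$ uniform variables. The number of points found is therefore binomial with parameters $m$ and $\alpha$.

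If $T$ is $\gamma$-free, one of the following events occurs.
\begin{itemize}
\item Fewer than $J$ points are found. By Chernoff's bound this has probability at most $e^{-m\alpha/8}\le\beta/2$.
\item Some $B_j$ is exceptional, or the next point lies in its set $Z$. The set $Z$ is determined by the marked tuple $B_j$. A union bound over ordered subtuples of $T$ gives probability at most $2Jm^J\eta=\beta/4$.
\item The tuple $B_J$ is $\theta_J$-shattered at $h_J$, and hence $2\theta_J$-flipped. This has probability at most $m^J\varphi_J(2\theta_J)\le\beta/4$.\qedhere
\end{itemize}
\end{proof}

\subsection*{Proof of the Upper Bound (Theorem~\ref{thm:upper})}

Take $\npub=m$ and $\gamma$ from Lemma~\ref{lem:min}. By uniform convergence, choose a block size $n_0$ such that, with probability at least $1/2$, every pair with $\hdis(h,h';S_i)\le\gamma/2$ has $\dis(h,h')\le\gamma$. On this event, $\cL_i$ contains every $(T,\gamma)$-local minimum. On every input, $\cL_i$ contains the first element of $\cH$, and its members label $T\cup S_i$ in distinct ways. Hence $1\le|\cL_i|\le2^{m+n_0}$.

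\emph{Privacy.} Fix $T$. Changing one private record either changes one vote or changes one record of $S'$. In both cases Lemma~\ref{lem:tools} shows that the output is $(\eps,\delta)$-DP.

\emph{Accuracy.} Fix $h^*\in\cH$ whose error is within $\alpha$ of the infimum. With probability at least $1-\beta$, some $(T,\gamma)$-local minimum $h$ lies within distance $\alpha$ of $h^*$. Given $T$, each block votes for $h$ independently with probability at least $2^{-m-n_0-1}$. So with $k=O(2^{m+n_0}\log(1/\beta\delta)/\eps)$ blocks, we have $h\in\cL$ with probability at least $1-2\beta$. Since $|\cL|\le k+1$, a block $S'$ of size $O(\log(k/\beta)/(\alpha^2\eps))$ makes the last step lose at most $\alpha$, except with probability $\beta$. The excess error is thus at most $3\alpha$ with probability at least $1-4\beta$. Rescaling $\alpha$ and $\beta$ finishes the proof.\qed

\begin{remark}\label{rem:split}
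The list $\cL$ is computed without labels. So the same number of public examples suffices to learn, improperly, any class $\{G(h,g):h\in\cH,\ g\in\cH'\}$, where $G$ is a Boolean operation and $\cH'$ has finite Littlestone dimension. For each $h\in\cL$, run an agnostic private learner~\cite{ABLMM22} for the Littlestone class $\{G(h,g):g\in\cH'\}$ on a fresh block, and select among the results. Point factors therefore cost nothing when they can be split off in this way. The next section shows that this is not always possible.
\end{remark}

\section{Lower Bound}

\begin{thm}[Few thresholds, much public data]\label{thm:lower}
For every $K\ge1$ there is a class $\cH_K$ on a countable domain with
\[
\VC(\cH_K)\le4K+2
\qquad\text{and}\qquad
\TR(\cH_K)\le2
\]
such that the following holds. For all $\alpha\le1/4$, $\beta\le1/2$ and finite $\eps$, every $(\alpha,\beta,\eps,\delta)$-semi-private learner for $\cH_K$ has
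\[
\npub+\delta\,\nprv\ge\frac K{9\alpha}.
\]
This remains true if accuracy is required only on realizable distributions.
\end{thm}

\begin{cor}[The range of the public sample complexity]\label{cor:range}
Let $\alpha\le1/5000$.
\begin{enumerate}
\item The public sample complexity of every VC class $\cH$ is $\Omega(\TR(\cH)/\alpha)$ and $O(\PR(\cH)/\alpha)$.
\item For all integers $2\le t\le k\le p$, there is a class with $\TR(\cH)=t$ and $p\le\PR(\cH)\le4p+2$ whose public sample complexity is $\Theta(k/\alpha)$.
\end{enumerate}
\end{cor}

\paragraph{Proof overview.} The hidden population is a tuple $\omega$ of \emph{names}, one at each of $M$ \emph{sites}. Each example reveals one name. Every possible tuple $c$ has a \emph{region} $R_c$, which is a set of names. From an accurate predictor we will extract a tuple $c$ whose region shares at least $K$ names with $R_\omega$. Such a $c$ is \emph{critical} at $K$ sites. However, being critical at a site is very unlikely without knowledge of the name at that site. So each critical site must be paid for, either by a public example or by the $\delta$ term of privacy.

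The following lemma supplies the set system. Its first item is what keeps both the VC dimension and the threshold rank small.

\begin{lem}[Set system]\label{lem:system}
Let $M\ge4K$. There are a finite set $V=V_1\sqcup\dots\sqcup V_M$, a nonempty set $\Omega\subseteq V_1\times\dots\times V_M$, regions $R_c\subseteq V$ and sets $\crit(c,\omega)\subseteq[M]$ for $c,\omega\in\Omega$, such that $R_c$ contains the coordinates of $c$ and the following hold.
\begin{enumerate}
\item[(a)] Let $Y\subseteq V$ with $1\le|Y|\le6K+3$. For each $y\in Y$, choose a region that omits $y$. Then one of the chosen regions contains at most $|Y|/2+K$ members of $Y$.
\item[(b)] If $|R_c\cap R_\omega|\ge K$, then $|\crit(c,\omega)|=K$.
\item[(c)] Fix $c$ and $s$, and draw $\omega$ uniformly from $\Omega$. Given all coordinates of $\omega$ other than $\omega_s$, the probability that $s\in\crit(c,\omega)$ is at most $1/M^2$.
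\end{enumerate}
\end{lem}

\subsection*{The set system}

Let $\Gamma$ be a group generated by a finite set $E$ of involutions. A \emph{coset cycle} of length $l\ge2$ is a cyclic sequence $(g_i,E_i)_{i\in\mathbb Z_l}$, with $g_i\in\Gamma$ and $E_i\subseteq E$, such that for every $i$
\[
g_{i+1}\in g_i\langle E_i\rangle
\qquad\text{and}\qquad
g_i\langle E_{i-1}\cap E_i\rangle\cap g_{i+1}\langle E_i\cap E_{i+1}\rangle=\emptyset .
\]

\begin{thm}[Otto \cite{Otto12}]\label{thm:otto}
For every finite set $E$ and every $l$, there is a finite group generated by distinct involutions indexed by $E$ that has no coset cycle of length at most $l$.
\end{thm}

Let $E$ consist of $M^2$ generators for each site $s\in[M]$. Let $\Gamma$ be such a group with no coset cycle of length at most $N_0M$, where $N_0$ is sufficiently large in terms of $K$ and $M$. Let $F$ be the free product of $|E|$ groups of order two, so that $\Gamma$ is a quotient of $F$.

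For $I\subseteq[M]$, let $\Gamma^I$ be the subgroup generated by the generators whose site is \emph{not} in $I$. The \emph{name} of $\omega\in\Gamma$ at site $s$ is $\omega_s=(s,\omega\Gamma^{\{s\}})$. Define $F^I$ and names in $F$ in the same way.

The Cayley graph of $F$ is a tree, and each of its edges has a site. A name at site $s$ is a component of this tree after the edges of site $s$ are deleted. In $\Gamma$, the absence of coset cycles of length two gives $\Gamma^I\cap\Gamma^{I'}=\Gamma^{I\cup I'}$. So in both groups, two elements share their names at all sites of $I$ exactly when they lie in the same left coset of the subgroup for $I$. In particular, an element is determined by its names. We take $\Omega=\Gamma$, and let $V$ be its set of names.

\begin{lem}[Lifting]\label{lem:lift}
Any $N_0$ elements of $\Gamma$ have preimages in $F$ such that two of the elements share a name at a site if and only if their preimages do.
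\end{lem}

\begin{proof}
This is the standard link between coset cycles and tree decompositions~\cite{Otto12}. Form a graph on the at most $N_0M$ names of the given elements. Join two names if some element of $\Gamma$ has both.

The graph is chordal. Suppose $(x_i)$ is a chordless cycle of length at least four. Choose $g_i$ having the names $x_{i-1}$ and $x_i$, and let $E_i$ consist of the generators outside the site of $x_i$. No element has all of $x_{i-1},x_i,x_{i+1}$, so this is a coset cycle, which is impossible.

Every clique consists of names of a single element. Otherwise take a minimal counterexample, and write it as $Q\sqcup\{x_1,x_2,x_3\}$. Choose $g_i$ having the names in $Q\cup\{x_{i-1},x_i\}$, and let $E_i$ consist of the generators outside the sites of $Q\cup\{x_i\}$. This is a coset cycle of length three.

A chordal graph has a tree decomposition whose bags are its maximal cliques. Represent each bag by an element that has all of its names. Each of the given elements represents a bag. Now lift the representatives along the decomposition tree. If two adjacent bags share names at the sites $I$, their representatives differ by an element of $\Gamma^I$, which we lift to $F^I$. The bags containing any given name are connected, so shared names remain shared. The converse follows by projecting to $\Gamma$.
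\end{proof}

Put $b=\binom MK$. Let $I_1,I_2,\dots$ list the $K$-subsets of $[M]$ periodically, so that any $b$ consecutive terms include all of them. Define the \emph{level} of $\omega$ from $c$, and the region of $c$, by
\[
\ell(c,\omega)=\min\{\sigma\ge1:\ \omega\in c\,\Gamma^{I_1}\cdots\Gamma^{I_\sigma}\},
\qquad
R_c=\{\omega_s:\ \omega\in\Gamma,\ s\in[M],\ \ell(c,\omega)\le sb\}.
\]
Put $\ell^*=b(2Mb+1)$. Let $\crit(c,\omega)=I_{\ell(c,\omega)}$ if $\ell(c,\omega)\le\ell^*$, and let it be empty otherwise. Make the same definitions in $F$.

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Since $\ell(c,c)=1$, the region $R_c$ contains the names of $c$.

\emph{Reduction to the tree.} An inequality $\ell(c,\omega)\le\sigma$ is witnessed by a chain of $\sigma+1$ elements from $c$ to $\omega$, in which step $j$ preserves the names at the sites $I_j$. Lemma~\ref{lem:lift} preserves such witnesses, and projection from $F$ to $\Gamma$ cannot increase a level. Take any configuration of elements and names whose size is bounded in terms of $K$ and $M$, and lift it together with its witnesses. Then equality of names, levels up to $\ell^*$, and both membership and non-membership in regions are preserved. Each argument below concerns one such configuration, so we may work in $F$.

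Let $u_s(\sigma)$ be the least $\sigma'\ge\sigma$ with $s\notin I_{\sigma'}$. This is a nondecreasing function of $\sigma$. Reducing a word only deletes letters. So an element lies in $F^{I_1}\cdots F^{I_\sigma}$ exactly when its reduced word can be cut into $\sigma$ consecutive pieces, with piece $j$ avoiding the sites $I_j$. Cutting greedily is optimal. Hence $\ell(c,\omega)$ is obtained by starting from $1$ and applying $u_s$ for each edge, of site $s$, on the path from $c$ to $\omega$. Doing the same along any other walk from $c$ to $\omega$ gives an upper bound on $\ell(c,\omega)$.

In particular, levels do not decrease along paths leading away from $c$. A name at site $s$ therefore lies in $R_c$ exactly when its vertex nearest to $c$ has level at most $sb$.

\emph{Proof of (a).} Each name in $Y$ is a subtree. Choose one vertex in each, and let $v$ be a centroid of these vertices. Call the components left after deleting $v$ \emph{branches}. Each branch entirely contains at most $|Y|/2$ of the names.

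For $y\in Y$ at site $s$, consider the path from $v$ to the nearest vertex of $y$. Let $\tau(y)$ be the largest starting value from which the maps $u$ along this path lead to a value at most $sb$. Put $\tau(y)=0$ if there is no such value. Walking from $c$ to $y$ through $v$ shows that
\[
\ell(c,v)\le\tau(y)\ \Longrightarrow\ y\in R_c.
\]
The converse holds if $y$ lies in a branch that does not contain $c$, because that walk is then a path.

Take $y\in Y$ with $\tau(y)$ largest, and let $R_c$ be the region chosen to omit it. Then $\sigma:=\ell(c,v)$ exceeds every value of $\tau$ on $Y$. So each name in $Y\cap R_c$ either lies in the branch of $c$ or contains $v$. It remains to show that at most $K$ are of the second kind.

These names have distinct sites. For each such site $s$ we have $sb<\sigma$. Moreover, the path from $c$ to $v$ enters the name at a level at most $sb$, and uses no edge of site $s$ afterwards. At most one site satisfies $\sigma-b<sb<\sigma$. Suppose that $K$ of the sites satisfy $sb\le\sigma-b$. They form a set $I_j$ with $\sigma-b\le j<\sigma$. Some edge of the path raises the level from at most $j$ to more than $j$. By the definition of the maps $u$, its site belongs to $I_j$. But this edge ends at a level greater than $\sigma-b$, so it comes after the path has entered all $K$ names. This is a contradiction, and so there are at most $1+(K-1)$ names of the second kind.

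\emph{Proof of (b).} The vertices of level at most $Mb$ from $c$ form a subtree, and so do those of level at most $Mb$ from $\omega$. Take $K$ names in $R_c\cap R_\omega$. Each meets both subtrees. If the subtrees are disjoint, then all $K$ names contain the path that joins them. The names then have distinct sites, and this path avoids those $K$ sites. So in either case $c^{-1}\omega$ lies in a product of $2Mb+1$ groups $F^I$ with $|I|=K$. Each such $I$ occurs in every period of the sequence. Hence $\ell(c,\omega)\le\ell^*$.

\emph{Proof of (c).} The elements of $\Gamma$ with given names outside site $s$ form a coset of size at least $M^2$. We claim that at most one of them has $s\in\crit(c,\cdot)$. Two such elements would lift to distinct vertices joined by a path whose edges all have site $s$. The path from $c$ to at least one of the two vertices ends with an edge of site $s$. The level $\sigma$ of that vertex is a value of $u_s$, so $s\notin I_\sigma$. This is a contradiction.
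\end{proof}

\subsection*{The hypothesis class}

We now turn the set system into a class, adapting the encoding of~\cite{ST26}. Put $W=100|V|$ and choose a prime $q\ge900\,|\Omega|MW$. Assign distinct elements $z_x\in\FF_q$ to the names $x\in V$. A \emph{line} is an affine function $\FF_q\to\FF_q$.

Call $c,c'\in\Omega$ \emph{far} if $|R_c\cap R_{c'}|<K$. For such a pair, define the polynomial
\[
Q_{c,c'}(z)=\prod_{x\in R_c\cap R_{c'}}(z-z_x),
\]
which has degree less than $K$.

A parameter $\psi$ consists of a polynomial $P$ of degree less than $K$ whose coefficients are lines, and a \emph{tag} $(\kappa_c,A_c)$ for each $c\in\Omega$. Here $\kappa_c\in[W]\subseteq\FF_q$ is a \emph{key} and $A_c$ is a line. The parameter assigns to each name $x$ a list and a line:
\begin{equation}\label{eq:line}
w_x=(\kappa_c,A_c)_{c:\,x\notin R_c},
\qquad
f_x=P(z_x)+\sum_{c:\,x\in R_c}\ \sum_{c'\text{ far from }c}\kappa_{c'}\,Q_{c,c'}(z_x)\,A_c .
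\end{equation}
The factor $Q_{c,c'}$ ensures that
\begin{equation}\label{eq:vanish}
\text{every term of $f_x$ that involves $\kappa_{c'}$ vanishes when $x\in R_{c'}$.}
\end{equation}
The domain consists of all $(x,w,a,v)$, where $x\in V$, $w$ is a list of the format of $w_x$, and $a,v\in\FF_q$. The hypothesis $h_\psi$ accepts this point exactly when $w=w_x$ and $v=f_x(a)$.

Let $\cH_K$ be the union of these classes over all $M\ge4K$. They are placed on disjoint domains, and each hypothesis is extended by zero. We add one \emph{dummy} point that all hypotheses reject.

\begin{lem}[Dimensions]\label{lem:dims}
$\VC(\cH_K)\le4K+2$, and $\cH_K$ does not contain the product of three copies of $\THR_{4K+1}$.
\end{lem}

\begin{proof}
A shattered set and a product of thresholds both admit the all-ones labeling. So it suffices to fix $M$ and work on the points accepted by one hypothesis $h_{\psi_0}$. These points are indexed by the pairs $(x,a)$.

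Given another parameter $\psi$, let $C$ be the intersection of the regions $R_c$ over those $c$ whose tags differ in $\psi$ and $\psi_0$. Put $C=V$ if there are none. The two lists at $x$ agree exactly when $x\in C$.

Now compare the term $(c,c')$ of~\eqref{eq:line} for the two parameters, as $x$ ranges over $C$.
\begin{itemize}
\item If the tag of $c'$ differs, the term vanishes for both parameters, by~\eqref{eq:vanish}.
\item If only the tag of $c$ differs, the term is present for every $x\in C$, and it is a polynomial in $z_x$ of degree less than $K$.
\item If neither tag differs, the two terms are equal.
\end{itemize}
Therefore the pairs accepted by $h_\psi$ form the set
\[
\{(x,a):\ x\in C\ \text{ and }\ G(z_x,a)=0\},
\]
where $G$ lies in the $2K$-dimensional space of polynomials $G_0(z)+aG_1(z)$ with $\deg G_0,\deg G_1<K$. A pair is thus rejected either \emph{by a region} or \emph{by the polynomial}.

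Consider a shattered set. For each of its points, choose a hypothesis that rejects only that point. The points rejected by the polynomial define linearly independent evaluation functionals, so there are at most $2K$ of them. Each remaining point has a name that is omitted by a region containing the names of all the other points. In particular these names are distinct. If there were $2K+3$ of them, Lemma~\ref{lem:system}(a) would give $2K+2\le2K+3/2$. So the set has at most $4K+2$ points.

Next consider a product of three copies of $\THR_{4K+1}$. For each point, choose a hypothesis that rejects it, but accepts the earlier points of its row and all points of the other two rows. Within a row, the points rejected by the polynomial define a triangular system, so there are at most $2K$ of them. Keep $2K+1$ of the other points in each row. The $6K+3$ kept points have distinct names. Each of these names is omitted by a region that contains the $4K+2$ kept names of the other two rows. Lemma~\ref{lem:system}(a) then gives $4K+2\le4K+3/2$, a contradiction.
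\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

The bounds on the dimensions are Lemma~\ref{lem:dims}. Let $\cA$ be a learner, and choose an integer $M\ge\max\{4K,\,100\,\nprv^2,\,100\,e^\eps\}$.

\emph{The distribution.} Draw $\omega\in\Omega$ and $\psi$ uniformly and independently. For a name $x$, a list $w$ and a line $f$, let $\cD(x,w,f)$ be the following distribution. Draw $a$ uniformly from $\FF_q$. With probability $1/2$, output $(x,w,a,f(a))$ with label $1$. Otherwise output $(x,w,a,f(a)+e)$ with label $0$, where $e$ is a uniform nonzero element of $\FF_q$. Write $\acc_h(x,w,f)$ for the probability that $h$ is correct on this distribution.

An example is the dummy with probability $1-4\alpha$. Otherwise we choose a uniform site $s$, put $x=\omega_s$, and draw the example from $\cD(x,w_x,f_x)$. This distribution is realized by $h_\psi$. Let $h$ be the output of $\cA$.

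With probability at least $1/2$, the error of $h$ is at most $\alpha$. Then its average accuracy over the sites is at least $3/4$, and so
\begin{equation}\label{eq:good}
\acc_h(x,w_x,f_x)\ge2/3\quad\text{for at least $M/4\ge K$ of the names $x$ of $\omega$.}
\end{equation}
On the other hand, fix $h$, $x$ and $w$, and let $f$ be a uniform line. Then $\acc_h(x,w,f)$ is an average of $q$ pairwise independent variables in $[0,1]$, each of mean $1/2$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr_f\bigl[\acc_h(x,w,f)\ge2/3\bigr]\le9/q.
\end{equation}

\emph{The decoder.} The decoder sees $h$ and $\psi$, but not $\omega$. For each $c\in\Omega$ and $x\in V$, it tries all $W$ values of $\kappa_c$, leaves the rest of $\psi$ unchanged, and recomputes $\acc_h(x,w_x,f_x)$. The \emph{guess of $x$ for $c$} is the least value of $\kappa_c$ that maximizes this accuracy. We say that $c$ \emph{survives} if no name guesses its true key. The decoder outputs the first survivor $\hat c$, or a fixed element if there is none.

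First, $\omega$ survives with probability at least $0.99$. All names of $\omega$ lie in $R_\omega$. So by~\eqref{eq:line} and~\eqref{eq:vanish}, the examples do not depend on $\kappa_\omega$. The $|V|$ guesses for $\omega$ are therefore independent of this key, which is uniform among $100|V|$ values.

Second, we show that elements far from $\omega$ are unlikely to survive. Condition on $\omega$, on all keys, on all lines $A_c$ with $c\ne\omega$, and on the polynomial
\[
P+A_\omega\sum_{c'\text{ far from }\omega}\kappa_{c'}Q_{\omega,c'} .
\]
These data determine the lists and lines at the names of $\omega$. Since $P$ is uniform, $A_\omega$ remains uniform and independent of $h$.

Let $c$ be far from $\omega$, and let $x$ be a name of $\omega$ outside $R_c$. Suppose we add $\lambda\ne0$ to $\kappa_c$. This adds to $f_x$ the line $\lambda\,Q_{\omega,c}(z_x)A_\omega$, together with terms that are already fixed. The coefficient of $A_\omega$ is nonzero, and the altered list does not involve $A_\omega$. So~\eqref{eq:cheb} applies. By a union bound, except with probability $9|\Omega|MW/q\le0.01$, every wrong key has accuracy below $2/3$ for all such $c$ and $x$.

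If~\eqref{eq:good} also holds, then for each far $c$ one of the $K$ accurate names lies outside $R_c$. That name guesses the true key, so $c$ does not survive. We conclude that $\hat c$ is not far from $\omega$ with probability at least $0.48$. By Lemma~\ref{lem:system}(b),
\[
\Pr\bigl[\,|\crit(\hat c,\omega)|=K\,\bigr]\ge0.48 .
\]

\emph{Privacy.} Let $\mathcal E$ be the event that no site is used by two private examples. By the choice of $M$ it has probability at least $0.99$. Hence
\begin{equation}\label{eq:many}
\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\crit(\hat c,\omega)|\bigr]\ge0.47K.
\end{equation}
Now fix $\psi$ and all the choices made in drawing the examples: which are dummies, and their sites, labels and values of $a$ and $e$. Assume that $\mathcal E$ holds. The tuple $\omega$ is still uniform, and an example at site $s$ depends on $\omega$ only through $\omega_s$.

Let $s$ be a site used by no public example, and let $n_s\in\{0,1\}$ be the number of private examples that use it. Replace that example, if there is one, by the dummy. The resulting output $\hat c'$ depends on $\omega$ only through its other coordinates. Lemma~\ref{lem:system}(c) gives $\Pr[s\in\crit(\hat c',\omega)]\le1/M^2$. The decoder is post-processing. Applying privacy for each fixed $\omega$ and then averaging, we obtain
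\[
\Pr[s\in\crit(\hat c,\omega)]\le e^\eps/M^2+n_s\delta .
\]
For a site used by a public example, bound this probability by $1$. Sum over the sites and average over the fixed choices. This gives
\[
\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\crit(\hat c,\omega)|\bigr]\le4\alpha\,\npub+4\alpha\,\delta\,\nprv+0.01 .
\]
Together with~\eqref{eq:many}, it follows that $\npub+\delta\,\nprv\ge0.46K/(4\alpha)\ge K/(9\alpha)$.\qed

\subsubsection*{Proof of Corollary~\ref{cor:range}}

\emph{Item 1.} If $\PR(\cH)\ge1$, the upper bound is Theorem~\ref{thm:upper}. The required $\delta$ is attainable because $\nprv$ grows only logarithmically in $1/\delta$. If $\PR(\cH)=0$, then $\cH$ has finite Littlestone dimension and needs no public data~\cite{ABLMM22}.

The lower bound is a direct-sum form of the reduction in~\cite{ABM19}. Let $t=\TR(\cH)\ge1$, let $\cA$ be a learner, and take $L$ from Theorem~\ref{thm:almm} for $n=\nprv$. The private algorithms for $\THR_L$ form a compact convex set. By the minimax theorem there is a prior $\pi$ over realizable distributions under which each of them has error above $1/16$ with probability greater than $1/16$.

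Embed a product of $t$ copies of $\THR_{L+1}$ in $\cH$. Reserve the first point of each row, labeled $1$, and use one of these points as a dummy. Draw $\cD_1,\dots,\cD_t$ independently from $\pi$, one for the remaining $L$ points of each row. Put $\lambda=5000\alpha$. An example is the dummy with probability $1-\lambda$, and is otherwise drawn from a uniformly chosen $\cD_i$.

This gives a private algorithm for $\THR_L$. It places its own input in a uniformly random row $i$, simulates the other rows, and runs $\cA$, using each input record at most once. It gives up if a public example from row $i$ is required, and otherwise returns the restriction of the output to row $i$. By symmetry and Markov's inequality, under $\pi$ it has error above $1/16$ with probability at most
\[
\frac1{18}+\frac{16\alpha}{\lambda}+\frac{\lambda\,\npub}{t}.
\]
This must exceed $1/16$, so $\npub\ge0.003\,t/\lambda$.

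\emph{Item 2.} Take three classes on disjoint domains: the product of $t$ infinite threshold classes, the class $\cH_k$, and the product of $p$ infinite point classes. Extend them by zero and let $\cH$ be their union. A shattered set or a product of thresholds admits the all-ones labeling, so it lies in one of the three domains. Hence $\TR(\cH)=t$ and $p\le\PR(\cH)\le\VC(\cH)\le4p+2$.

Theorem~\ref{thm:lower} gives the lower bound $\Omega(k/\alpha)$, since $\delta\,\nprv\le1/100$. For the upper bound, the first two classes have VC dimension $O(k)$ and the third has finite Littlestone dimension. Learn each of them on a separate private block, and choose among the three outputs by the exponential mechanism. This uses $O(k/\alpha)$ public examples.\qed

\end{document}
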